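# Greedy Versus Randomized Sensor Selection in Kalman Filtering: A Sharp Batch-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensor selection with replacement for a Kalman filter, measured by the maximum eigenvalue of the steady-state error covariance. We assume that the process noise covariance is positive definite, that a finite pool of sensors spans the $m$-dimensional state space, and that each sensor makes the system detectable. Random sampling of $n_s$ sensors then achieves an error of order $1/n_s$, and Calle and Bopardikar observed numerically that it outperforms greedy selection. We determine how far this advantage extends. Let the greedy algorithm add the best batch of $b$ sensors in each round, with ties broken uniformly at random. If $b<\lfloor 2m/3\rfloor$, we construct a fixed stable system with orthonormal sensors on which no ties occur and the greedy error stays above one for every budget. If $b\ge\lfloor 2m/3\rfloor$, the greedy error is almost surely $O(1/n_s)$ on every system, with a system-dependent constant. For state matrices of rank at most $r$, the exact threshold is $\min\{\lfloor 2m/3\rfloor,\lfloor (m+r)/2\rfloor\}$. In particular, the ordinary greedy algorithm drives the error to zero on every system if and only if $m\le2$.

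**Keywords:** Sensor selection, Kalman filtering, Greedy algorithms, Riccati equation

## I. Introduction

Networks that monitor weather, pollutants or traffic often contain many copies of a few sensor types. Choosing which copies feed an estimator is then a selection problem *with replacement*. Two simple policies are to draw sensors at random and to keep adding the sensor that helps most. For the maximum eigenvalue of the Kalman filter's error covariance, Calle and Bopardikar [1] bounded the error of the first policy. In a three-dimensional experiment, they found it better on average than the second.

This observation raises a question: *How large can the advantage of random sampling be, and how far ahead must a greedy algorithm look to remove it?* We show that greedy selection may fail to converge at all, already in dimension three, and we find the exact batch size at which this failure disappears.

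### A. Literature Review

The concentration bounds of [1] were developed further in [2] and [3]. In static experimental design, the maximum eigenvalue metric is called E-optimality. Rizk et al. [4] showed that sampling from an E-optimal design is asymptotically optimal, and noted the lack of a similar guarantee for greedy selection. For the determinant criterion, convergence of sequential selection goes back to Wynn [5].

Chamon and Ribeiro [6] gave an additive guarantee for greedy E-optimal design with repetitions. Its error term grows with the budget and the signal-to-noise ratio. Related bounds for Kalman filtering appear in [7].

The closest negative results are [8] and [9]. Ye, Roy and Sundaram [8] gave a family of Kalman filtering problems, with budget two, on which the greedy approximation ratio for the trace is unbounded. Lau and Zhou [9] showed that the exchange method for E-optimal design can fail even when the optimum is well conditioned. These results concern a fixed budget. They do not say whether greedy selection recovers on a fixed system as the budget grows. For batches of at least $m$ sensors, we use the rounding theorem of Lau, Wang and Zhou [10].

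### B. Contributions

Define
$$b^*(m,r)=\min\Big\{\Big\lfloor \frac{2m}{3}\Big\rfloor,\Big\lfloor \frac{m+r}{2}\Big\rfloor\Big\}.$$
Our results hold under Assumption 1 below, for state matrices of rank at most $r$.

First, for every batch size $b<b^*(m,r)$, we construct a fixed system on which the greedy error stays above one while uniform sampling achieves $O(1/n_s)$. The numerical advantage in [1] thus becomes a factor of order $n_s$, the largest order possible.

Second, we prove that this example cannot be extended. For $b\ge b^*(m,r)$ and random tie-breaking, the greedy error is almost surely $O(1/n_s)$ on every system. The main tool is a Weyl-type inequality for the Riccati equation.

Third, we show that the asymptotic ratio between the two policies is bounded uniformly over systems exactly when $b\ge m$.

To our knowledge the threshold $b^*$ is new, even in the static case $A=0$, where it equals $\lfloor m/2\rfloor$.

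### C. Outline of the paper

Section II defines the model and the two policies. Section III states the results, Section IV works out the smallest example, and Section V concludes. Proofs are in the appendix.

## II. Problem Formulation

### A. Notation

The eigenvalues of a symmetric $m\times m$ matrix are $\lambda_1\le\dots\le\lambda_m$, and $\overline\lambda=\lambda_m$. We write $\preceq$ for the semi-definite order, $\|\cdot\|$ for the spectral norm, and $[n]=\{1,\dots,n\}$.

### B. Model

The state $x_t\in\mathbb R^m$ and the output of candidate sensor $j\in[n_c]$ obey
$$x_{t+1}=Ax_t+w_t,\qquad y_{j,t}=c_j^Tx_t+\mu_{j,t}.$$
The noises are independent, white, zero-mean and Gaussian, with covariances $Q$ and $\sigma_j^2>0$. Different copies of a sensor have independent noises. An *instance* consists of $A$, $Q$ and the pool of candidate sensors.

**Assumption 1.** The matrix $Q$ is positive definite, the vectors $c_j$ span $\mathbb R^m$, and each pair $(A,c_j^T)$ is detectable.

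### C. Sensor Selection for Kalman Filtering

A selection $\mathcal S$ is a multiset of sensors, all of which report at every time. Let $\mathcal Z_j=\sigma_j^{-2}c_jc_j^T$ and $Y_{\mathcal S}=\sum_{j\in\mathcal S}\mathcal Z_j$. If $Y=\sum_j n_j\mathcal Z_j$ with real $n_j\ge0$, not all zero, then
$$J=\Phi(J)+Y,\qquad \Phi(J)=(AJ^{-1}A^T+Q)^{-1},\tag{1}$$
has a unique positive definite solution $J(Y)$. The filter's covariance converges to $J(Y)^{-1}$ from any initial condition [11]. We put $P_{\mathcal S}=J(Y_{\mathcal S})^{-1}$ and call $\overline\lambda(P_{\mathcal S})$ the *error* of $\mathcal S$.

Both $J(\cdot)$ and $\Phi$ are monotone; see [1, Lemma 1]. Substituting in (1) gives, for $E\succeq0$,
$$J(Y+E)\succeq J(Y)+E,\qquad Y\preceq J(Y)\preceq Y+Q^{-1}.\tag{2}$$

### D. Sampling Schemes

*Random sampling* draws $n_s$ sensors independently from a distribution $p$. Let
$$\lambda^*=\max_p\lambda_1\Big(\sum_j p_j\mathcal Z_j\Big)>0.$$
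By (2), every selection of size $n_s$ satisfies
$$\overline\lambda(P_{\mathcal S})\ge\big(n_s\lambda^*+\|Q^{-1}\|\big)^{-1}.\tag{3}$$
By (2) and the law of large numbers, sampling from a maximizing $p$ gives $n_s\overline\lambda(P_{\mathcal S})\to1/\lambda^*$ almost surely.

The *$b$-greedy algorithm* starts from the empty selection. In each round it adds a batch in $[n_c]^b$ that minimizes the resulting error, chosen uniformly among the minimizers. We say there is *no tie* if the minimizer is unique as a multiset. The case $b=1$ is the greedy algorithm of [1].

Let $g_k$ be the error after $k$ rounds, when $n_s=bk$. The asymptotic ratio of the greedy error to the error of optimal random sampling is
$$R_b=\limsup_{k\to\infty}\,bk\lambda^*g_k\in[1,\infty].$$

### E. Problem Statement

**Problem 1.** For which $b$ does $g_k\to0$ on every instance, and at what rate?

**Problem 2.** For which $b$ is $R_b$ bounded uniformly over instances of dimension $m$?

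## III. Main Results

### A. Failure Below the Threshold

Fix $1\le b<b^*(m,r)$ and $\sigma^2>0$. Set
$$\ell=b+1,\qquad q=\min\{r,\lfloor\ell/2\rfloor\},\qquad v=\ell-q.$$
The condition $b<b^*(m,r)$ is equivalent to $\ell+v\le m$. Form $v$ groups, of which $q$ have size $d_i=2$ and the rest have size $d_i=1$. The sizes sum to $\ell$.

The state is $x_t=(\xi_t,\zeta_t,\chi_t)\in\mathbb R^{\ell}\times\mathbb R^v\times\mathbb R^{m-\ell-v}$. The coordinates of $\xi_t$ are indexed by pairs $(i,\tau)$ with $i\in[v]$ and $0\le\tau<d_i$, and
$$\xi_{(i,\tau),t}=\omega_{(i,\tau),t}+\sqrt{d_i}\,\zeta_{i,t-\tau}.\tag{4}$$
All coordinates of $\omega_t$, $\zeta_t$ and $\chi_t$, at all times, are independent centered Gaussians. Those of $\omega_t$ and $\chi_t$ have variance one, and
$$\operatorname{Var}\zeta_{i,t}=\frac{\sigma^2}{d_ia_i^0},\qquad a_i^0=1+\frac{i-1}{2v}.$$
The only nonzero entries of $A$ carry $\zeta_{i,t}$ to $\xi_{(i,1),t+1}$. Hence $A^2=0$ and $\operatorname{rank}A=q\le r$. The process noise is an invertible linear image of $(\omega_{t+1},\zeta_{t+1},\chi_{t+1})$, so $Q\succ0$.

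Let $h_1,\dots,h_\ell$ be an orthonormal basis of $\mathbb R^\ell$ whose entries all have modulus at least $1/\ell$. For $\ell=2$ take $(1,\pm1)/\sqrt2$. For $\ell\ge3$ take the columns of $I-\frac2\ell\mathbf 1\mathbf 1^T$.

The pool has $m$ orthonormal sensors, each with noise variance $\sigma^2$. They measure the quantities $h_j^T\xi_t$, the coordinates of $\chi_t$, and the coordinates of $\zeta_t$. We call the sensor of $\zeta_{i,t}$ *decoy $i$*. Assumption 1 holds because $A$ is stable.

If a selection contains $n_i$ copies of decoy $i$, the *level* of group $i$ is $a_i=a_i^0+n_i/d_i$.

**Lemma 1 (Error Bounds).** *Let $\sigma^2<1$.*

*(a) A selection consisting only of decoys satisfies*
$$1<\overline\lambda(P_{\mathcal S})\le1+\frac{\sigma^2}{\min_ia_i-\sigma^2}.$$

*(b) For any selection, and any unit vector $u\in\mathbb R^\ell$ orthogonal to each $h_j$ that it contains,*
$$\overline\lambda(P_{\mathcal S})\ge1+\frac{\sigma^2}{\sum_{i,\tau}u_{(i,\tau)}^2a_i+2\sigma^2}.$$

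**Theorem 1 (Permanent Failure).** *Let $1\le b<b^*(m,r)$ and $0<\sigma^2<1/(6m^3)$. On the instance above, the $b$-greedy algorithm meets no ties and selects only decoys. Consequently*
$$g_k>1\quad\text{for all }k\ge1.$$
*In contrast, one copy of each sensor gives error at most $\sigma^2$. For $\delta\in(0,1)$ and $n_s\ge8m\log(m/\delta)$, uniform sampling satisfies*
$$\mathbb P\big[\,\overline\lambda(P_{\mathcal S})\le2m\sigma^2/n_s\,\big]\ge1-\delta.$$

**Remark 1.** On any instance, $g_k\le g_1$ and (3) limit the ratio between the two policies to $O(n_s)$. Theorem 1 attains this order.

**Remark 2.** A decoy occupies one dimension and slightly improves up to two coordinates of $\xi_t$, one of them through a delay. The decoys keep the $b+1$ largest eigenvalues so close together that no other batch can do as well. Without dynamics, each decoy serves only one coordinate. This accounts for the fractions $2/3$ and $1/2$.

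The $b+1$ eigenvalues coincide exactly in the limit, and we do not claim that permanent failure is typical. It does persist for a long time under perturbation.

**Corollary 1 (Perturbations).** *For each instance of Theorem 1 there are $c,\eta_0>0$ with the following property. If $A$ and $Q$ are changed by at most $\eta\le\eta_0$ in norm, with $Q$ kept symmetric, then the first $\lfloor c\eta^{-1/2}\rfloor$ greedy batches are unchanged. The error is at least $1/2$ throughout these rounds.*

### B. Convergence Above the Threshold

A rank-$s$ update cannot raise the smallest eigenvalue of a symmetric matrix above its former $(s+1)$-th eigenvalue. This fails for $J(Y)$, since a rank-one change in $Y$ can produce a full-rank change in $J(Y)$. The next lemma is a substitute, and it reduces to the classical statement when $A=0$ and $\theta=0$.

**Lemma 2 (Riccati Interlacing).** *Let $J=J(Y)$ and $J'=J(Y+E)$ with $E\succeq0$. Let $\theta\in[0,1)$ satisfy $AJ^{-1}A^T\preceq\theta(AJ^{-1}A^T+Q)$. If $\ell\le m$ and*
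$$\ell>\operatorname{rank}E+\min\{\operatorname{rank}A,\ m-\ell\},$$
*then*
$$\frac{\lambda_1(J')}{\lambda_\ell(J)}-1\le\theta\left(\frac{\lambda_\ell(J')}{\lambda_1(J)}-1\right).\tag{5}$$

Above the threshold, Lemma 2 forces exponential behavior in any long run of small greedy improvements. The following lemma rules this out. A function is *semialgebraic* if its graph is a finite Boolean combination of real polynomial inequalities.

**Lemma 3 (Few Scales).** *Let $f$ be a semialgebraic real function on a subset of $\mathbb R^n$. There is an integer $N$ such that the following holds for all $z^0\in\mathbb R^n$, $y^0\in\mathbb R$ and $H\ge2$. As $z$ ranges over integer vectors with $\|z\|_\infty\le H$ and $z^0+z$ in the domain of $f$, the finite values of*
$$\log|f(z^0+z)-y^0|$$
*are covered by $N$ intervals of length $N\log H$.*

**Theorem 2 (Convergence).** *Suppose Assumption 1 holds, $\operatorname{rank}A\le r$, and $b\ge\max\{1,b^*(m,r)\}$. There is a finite constant $C$, depending on the instance and on $b$, such that $R_b\le C$ almost surely. In particular, $g_k=O(1/k)$ almost surely.*

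**Remark 3.** Theorems 1 and 2 solve Problem 1. For unrestricted $A$, the threshold is $\lfloor2m/3\rfloor$. The ordinary greedy algorithm converges on every instance exactly when $m\le2$. If we restrict to $A=0$, it does so exactly when $m\le3$.

**Remark 4.** The proof uses random tie-breaking only in rounds where no batch reduces the error. Some rule for these rounds is needed. If $A=0$, $Q=I$ and $b\le m-2$, then repeating one sensor forever is a minimizing choice in every round.

### C. The Asymptotic Ratio

**Theorem 3 (Uniform Bounds).**

*(a) For $1\le b<m$ and every $K\ge1$, there is an instance satisfying Assumption 1, with $A=0$ and no ties, on which $R_b=K$.*

*(b) For $b\ge m$, every instance satisfying Assumption 1 has*
$$R_b\le\Big(1-\sqrt{(m-1)/b}\Big)^{-2}.$$

Part (b) follows directly from [10] and (2). The three regimes are summarized below.

| Batch size | Worst case over instances with $\operatorname{rank}A\le r$ |
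|---|---|
| $b<b^*(m,r)$ | The error does not tend to zero |
| $b^*(m,r)\le b<m$ | The error is $O(1/n_s)$, but $R_b$ can be arbitrarily large |
| $b\ge m$ | The error is $O(1/n_s)$, and $R_b$ is uniformly bounded |

## IV. Illustrative Example

Take $m=3$, the dimension used in the experiment of [1], with $b=1$ and $\sigma^2=0.1$. The construction gives
$$A=\begin{bmatrix}0&0&0\\0&0&\sqrt2\\0&0&0\end{bmatrix},\qquad Q=\begin{bmatrix}1.1&0&0.05\sqrt2\\0&1&0\\0.05\sqrt2&0&0.05\end{bmatrix}.$$
The sensors are $(1,\pm1,0)/\sqrt2$ and the decoy $(0,0,1)$. This noise level is larger than Theorem 1 allows, but Lemma 1 applies directly.

After $n$ decoys, the level is $1+n/2$. The next choice then gives:

- an error of at most $1+0.2/(n+2.9)$ for another decoy;
- an error of at least $1+0.2/(n+2.4)$ for either other sensor.

The greedy algorithm therefore selects the decoy forever, and its error stays above one. With $n_s=100$, uniform sampling has error at most $0.006$ with probability at least $0.9$, by the bound in Appendix B. Selecting sensors in pairs restores the rate $1/n_s$, here and on every three-dimensional instance satisfying Assumption 1.

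## V. Conclusion

For the maximum eigenvalue metric, the advantage of random sampling over greedy sampling with replacement can grow linearly with the budget on a fixed system. It survives greedy batches of any size below $\lfloor2m/3\rfloor$. From that size on, under Assumption 1 and random tie-breaking, the advantage is at most a system-dependent constant.

Our results concern the worst case. It remains open to find the asymptotic ratio on random instances such as those in [1], and to determine the threshold when $Q$ is singular.

## Appendix

### A. Proof of Lemma 1

The matrix $P_{\mathcal S}$ is the conditional covariance of the stationary state $x_t$ given all measurements up to time $t$.

(a) Given the decoy outputs, the variables $\zeta_{i,t'}$ with $t'\le t$ are independent, with variances $s_i=\sigma^2/(d_ia_i)<1$. After reordering coordinates, $P_{\mathcal S}$ is the direct sum of an identity matrix for $\chi_t$, a scalar $1+d_is_i$ for each coordinate $(i,1)$, and the blocks
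$$\begin{bmatrix}1+d_is_i&\sqrt{d_i}\,s_i\\ \sqrt{d_i}\,s_i&s_i\end{bmatrix}.$$
This gives the lower bound.

For the upper bound, put $\mu_i=1+d_is_i/(1-s_i)$. Subtracting the displayed block from $\mu_iI$ leaves a matrix with positive diagonal and determinant
$$d_is_i^2\left(\frac{\mu_i-s_i}{1-s_i}-1\right)\ge0.$$
Hence $\overline\lambda(P_{\mathcal S})\le\max_i\mu_i$. Since $s_i\le d_is_i=\sigma^2/a_i$, we have $\mu_i\le1+\sigma^2/(a_i-\sigma^2)$.

(b) Write $u^T\xi_t=u^T\omega_t+\nu$, where
$$\nu=\sum_{i,\tau}u_{(i,\tau)}\sqrt{d_i}\,\zeta_{i,t-\tau}.$$
Because $u$ is orthogonal to every selected $h_j$, the variable $u^T\omega_t$ is independent of $\nu$ and the measurements jointly. The conditional variance of $u^T\xi_t$ is therefore one plus that of $\nu$.

Now also reveal the whole process $\xi$ and the decoy outputs at all times. This can only decrease the conditional variance of $\nu$, and the other sensors then carry no further information about $\zeta$. By (4), each $\zeta_{i,t'}$ receives $d_i$ additional independent observations, each of precision $d_i$. The variables $\zeta_{i,t'}$ are thus conditionally independent with precision $d_ia_i/\sigma^2+d_i^2$.

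The terms of $\nu$ involve distinct such variables, so
$$\overline\lambda(P_{\mathcal S})\ge1+\sum_{i,\tau}u_{(i,\tau)}^2\frac{\sigma^2}{a_i+d_i\sigma^2}.$$
The claim follows from $d_i\le2$ and Jensen's inequality. ∎

### B. Proof of Theorem 1

The possible levels of group $i$ form the set $(a_i^0+\mathbb Z/d_i)\cap[1,\infty)$. These sets are disjoint for different groups, and distinct levels differ by at least $1/(2v)$. List all possible levels as $L_0<L_1<\cdots$. Every interval $[y,y+1)$ with $y\ge1$ contains exactly $d_i$ levels of group $i$, and so contains $\ell$ levels in total.

We prove by induction that after $k$ rounds the selection consists of one decoy for each of $L_0,\dots,L_{kb-1}$, namely the decoy of the group to which that level belongs. This is trivial for $k=0$.

Assume it holds for $k$. Each group is then at its smallest possible level that is at least $L_{kb}$. Put $L=L_{kb+b}$, and let $i^*$ be its group. The $\ell$ levels $L_{kb},\dots,L$ include exactly $d_i$ levels of group $i$. Therefore:

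- raising group $i$ above $L$ requires at least $d_i$ copies of decoy $i$;
- only group $i^*$ can end at $L$, and this requires exactly $d_{i^*}-1$ copies of its decoy.

Let $B^*$ be the batch with $d_{i^*}-1$ copies of decoy $i^*$ and $d_i$ copies of every other decoy. It has $\ell-1=b$ sensors, and choosing it continues the induction. By Lemma 1(a), its error is at most
$$1+\frac{\sigma^2}{L-\sigma^2}.\tag{6}$$

Consider any other batch. Let $U$ be the set of coordinates $(i,\tau)$ whose group ends below $L$.

- If group $i^*$ does not end at $L$, the batch contains at least $\ell-|U|$ decoys. It therefore contains at most $|U|-1$ other sensors, and $U\ne\emptyset$. Set $U^+=U$.
- If group $i^*$ ends at $L$, the batch contains at least $\ell-|U|-1$ decoys, and so at most $|U|$ other sensors. Again $U\ne\emptyset$, since otherwise the batch is $B^*$. Set $U^+=U\cup\{(i^*,0)\}$.

In both cases there is a unit vector $u$ supported on $U^+$ and orthogonal to every $h_j$ in the batch. If the batch contains no $h_j$, choose $u$ supported on $U$. Otherwise, orthogonality to some $h_j$ and Bessel's inequality give $u_{(i^*,0)}^2\le1-1/\ell^2$. Either way, the coordinates in $U$ carry at least $1/\ell^2$ of the squared norm of $u$. Hence the new levels satisfy
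$$\sum_{i,\tau}u_{(i,\tau)}^2a_i\le L-\frac1{2v\ell^2}\le L-\frac1{2\ell^3}.$$
Earlier rounds selected no $h_j$, so Lemma 1(b) shows that the error of this batch is at least
$$1+\frac{\sigma^2}{L-1/(2\ell^3)+2\sigma^2}.\tag{7}$$
Since $3\sigma^2<1/(2\ell^3)$, the bound (7) exceeds (6). Thus $B^*$ is the unique minimizer, which completes the induction. Lemma 1(a) gives $g_k>1$.

For the remaining claims, note that the sensors are orthonormal. By (2), a selection with at least $n$ copies of each has error at most $\sigma^2/n$. Under uniform sampling, the Chernoff bound shows that a given sensor is drawn fewer than $n_s/(2m)$ times with probability at most $e^{-n_s/(8m)}$. A union bound finishes the proof. This last argument holds for every $\sigma^2>0$. ∎

### C. Proof of Corollary 1

In round $k$ we have $L=L_{kb}\le k+1$. So (7) exceeds (6) by at least $c_1/k^2$, for some $c_1>0$. It suffices to show that the perturbation changes the error of every selection by $O(\eta)$, uniformly over selections.

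Let $\tilde A,\tilde Q$ be the perturbed data. For small $\eta$, $\tilde A$ is stable and $\tilde Q\succ0$. Fix a selection with matrices $Y$ and $P$, and put $\Sigma=APA^T+Q$. The bound $P\preceq Q+AQA^T$ holds for all selections. Since $Q\succ0$, there is a constant $C$, independent of the selection, such that $s=1+C\eta$ satisfies
$$\tilde A(sP)\tilde A^T+\tilde Q\preceq s\Sigma$$
for small $\eta$. The perturbed covariance recursion thus maps $sP$ to a matrix bounded above by
$$\big((s\Sigma)^{-1}+Y\big)^{-1}\preceq s(\Sigma^{-1}+Y)^{-1}=sP.$$
Iterating this monotone recursion gives $\tilde P\preceq(1+C\eta)P$ for the perturbed steady state. With $s=1-C\eta$ all inequalities reverse, and $\tilde P\succeq(1-C\eta)P$. ∎

### D. Proof of Lemma 2

We combine the standard fixed-gain comparison for Riccati equations with the dimension count used to prove Weyl's inequalities.

Put $P=J^{-1}$, $\Sigma=APA^T+Q$, $G=PA^T\Sigma^{-1}$ and $X=J'-J\succeq0$. Completing the square gives
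$$x^T\Phi(J)x=\min_y\big\{y^TJy+(x-Ay)^TQ^{-1}(x-Ay)\big\},$$
with minimizer $y=Gx$. Using this same $y$ in the formula for $\Phi(J')$ yields $\Phi(J')\preceq\Phi(J)+G^TXG$. By (1),
$$X\preceq G^TXG+E.\tag{8}$$
Moreover,
$$G^TJG=\Sigma^{-1}APA^T\Sigma^{-1}\preceq\theta\Sigma^{-1}\preceq\theta J.\tag{9}$$

Let $W$ and $W'$ be spanned by orthonormal eigenvectors for the $\ell$ smallest eigenvalues of $J$ and $J'$, respectively. The condition $Gx\in W'$ imposes at most $\min\{\operatorname{rank}A,m-\ell\}$ independent linear constraints on $x$. The condition $Ex=0$ imposes $\operatorname{rank}E$ constraints. By hypothesis, some nonzero $x\in W$ satisfies both. With $y=Gx$,
$$
\begin{aligned}
\left(\frac{\lambda_1(J')}{\lambda_\ell(J)}-1\right)x^TJx
&\le x^TXx\le y^TXy\\
&\le\left(\frac{\lambda_\ell(J')}{\lambda_1(J)}-1\right)y^TJy\\
&\le\theta\left(\frac{\lambda_\ell(J')}{\lambda_1(J)}-1\right)x^TJx.
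\end{aligned}
$$
The four inequalities use, in order, $x\in W$, (8), $y\in W'$, and (9). ∎

### E. Proof of Lemma 3

The proof uses Cramer's rule and the familiar observation behind the Newton polygon: the two largest terms of a vanishing sum are comparable.

*Polynomials.* Let $F$ be a real polynomial in $n$ variables of degree at most $D$. Let $M$ be the number of monomials of degree at most $D$. Take any $M+1$ integer points $z_i$ with $\|z_i\|_\infty\le H$. Their vectors of monomials lie in $\mathbb Z^M$ and have entries of modulus at most $H^D$.

By Cramer's rule, these vectors satisfy a nontrivial linear relation with integer coefficients of modulus at most $B=M!\,H^{DM}$. The values $F(z_i)$ satisfy the same relation. Their moduli therefore cannot all be nonzero and pairwise separated by factors greater than $MB$, because the largest term of the relation would exceed the sum of the others.

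Taking a maximal separated family, we see that the finite values of $\log|F(z)|$ are covered by $M$ intervals of length $2\log(MB)=O(\log H)$. The implied constant depends only on $n$ and $D$.

*Semialgebraic functions.* The graph of $z\mapsto f(z^0+z)-y^0$ is described by sign conditions on finitely many polynomials $F_i(z,y)$ of degree at most $D$. Their number and $D$ can be chosen independently of $z^0$ and $y^0$.

At each point $(z,y)$ of the graph, some $F_i(z,\cdot)$ vanishes at $y$ without being identically zero. Otherwise all signs would be locally constant in $y$, and the graph would contain a vertical segment. Write $F_i(z,y)=\sum_eF_{ie}(z)y^e$. If $y\ne0$, the two largest terms of this sum are nonzero and within a factor $D$ in modulus. For some $e\ne e'$, we obtain
$$\Big|(e-e')\log|y|+\log|F_{ie}(z)|-\log|F_{ie'}(z)|\Big|\le\log D.$$
There are boundedly many triples $(i,e,e')$. Applying the polynomial case to $F_{ie}$ and $F_{ie'}$ proves the lemma. ∎

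### F. Proof of Theorem 2

The case $b\ge m$ follows from Theorem 3(b), whose proof is independent of this one. Assume $b<m$ and put $\ell=b+1$. The hypothesis $b\ge b^*(m,r)$ is equivalent to
$$\ell>(m-\ell)+\min\{r,m-\ell\}.\tag{10}$$
For $k\ge1$, let $Y_k$ be the matrix $Y_{\mathcal S}$ of the greedy selection after $k$ rounds, and let $J_k=J(Y_k)$. Define
$$\alpha_k=\lambda_1(J_k)=1/g_k,\qquad\gamma_k=\lambda_\ell(J_k)-\alpha_k,\qquad\Delta_k=\alpha_{k+1}-\alpha_k\ge0.$$

**Step 1: Constants.** Monotonicity gives $\alpha_k\ge\underline\alpha:=\min_j\lambda_1(J(\mathcal Z_j))>0$. Hence $AJ_k^{-1}A^T\preceq c_0Q$ with $c_0=\|A\|^2\|Q^{-1}\|/\underline\alpha$. Lemma 2 therefore applies to every $J_k$ with $\theta=c_0/(1+c_0)$.

Let $\beta$ be the smallest positive eigenvalue of any matrix $\sum_{j\in I}\mathcal Z_j$ with $I\subseteq[n_c]$. For any selection $\mathcal S$, every positive eigenvalue of $Y_{\mathcal S}$ is at least $\beta$.

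**Step 2: A gap gives an improvement.** Let $\Pi$ be an orthogonal projector of rank $m-b$. Since the pool spans $\mathbb R^m$, some batch $B$ makes $\Pi+Y_B$ positive definite. By compactness, there is $\kappa\in(0,1]$ such that $\max_B\lambda_1(\Pi+Y_B)\ge\kappa$ for all such $\Pi$.

Choose $\Pi$ to project onto eigenvectors for the $m-b$ largest eigenvalues of $J_k$. By (2),
$$J(Y_k+Y_B)\succeq\alpha_kI+\min\{1,\gamma_k\}(\Pi+Y_B).$$
Since the greedy batch is optimal,
$$\Delta_k\ge\kappa\min\{1,\gamma_k\}.\tag{11}$$

**Step 3: No long run of small positive improvements.** The function $f(n)=\lambda_1(J(\sum_jn_j\mathcal Z_j))$ on $[0,\infty)^{n_c}\setminus\{0\}$ is semialgebraic. This follows from (1), uniqueness of the solution, and the Tarski–Seidenberg theorem that projections of semialgebraic sets are semialgebraic [12]. Let $N$ be its constant in Lemma 3, and put
$$C_1=\frac{2}{\kappa(1-\theta)},\qquad c_2=\log\Big(1+\frac1{2C_1}\Big).$$
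Choose an integer $T\ge2$ such that
$$\frac{T-1}{2}>N\Big(1+\frac{N\log(bT)}{c_2}\Big),\tag{12}$$
and then set
$$\eta=\min\Big\{\kappa,\ \frac{\kappa\underline\alpha(1-\theta)}2,\ \frac{\beta}{T+1/\kappa}\Big\}.$$

We claim that $0<\Delta_k<\eta$ cannot hold on a set $\mathcal K$ of $T$ consecutive indices. Suppose it does. By (11),
$$\gamma_k\le\Delta_k/\kappa<\eta/\kappa\qquad(k\in\mathcal K).$$

Take $k<k'$ in $\mathcal K$, and let $E=Y_{k'}-Y_k$. If $\operatorname{rank}E>m-\ell$, then $\lambda_\ell(E)\ge\beta$, and (2) gives
$$\beta\le\lambda_\ell(J_{k'})-\alpha_k=\alpha_{k'}-\alpha_k+\gamma_{k'}<T\eta+\eta/\kappa\le\beta.$$
This is impossible, so $\operatorname{rank}E\le m-\ell$. By (10), Lemma 2 applies. Inequality (5) reads
$$\alpha_{k'}-\alpha_k-\gamma_k\le\theta\Big(1+\frac{\gamma_k}{\alpha_k}\Big)(\alpha_{k'}-\alpha_k+\gamma_{k'}).$$
The choice of $\eta$ gives $\theta(1+\gamma_k/\alpha_k)\le(1+\theta)/2$. Rearranging,
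$$\alpha_{k'}-\alpha_k\le\frac{2(\gamma_k+\gamma_{k'})}{1-\theta}\le C_1(\Delta_k+\Delta_{k'}).\tag{13}$$

Let $k^*$ minimize $\Delta_k$ over $\mathcal K$, and put $e_k=|\alpha_k-\alpha_{k^*}|$. For $k\in\mathcal K\setminus\{k^*\}$, positivity of the increments and (13) give $0<e_k\le2C_1\Delta_k$. Therefore
$$e_{k+1}\le\Big(1-\frac1{2C_1}\Big)e_k\quad(k<k^*),\qquad e_{k+1}\ge\Big(1+\frac1{2C_1}\Big)e_k\quad(k>k^*).$$
One side of $k^*$ contains at least $(T-1)/2$ indices of $\mathcal K$. On that side, the numbers $\log e_k$ are pairwise at least $c_2$ apart.

The vectors of sensor counts at $k$ and $k^*$ differ by an integer vector with entries of modulus at most $bT$. Apply Lemma 3 with $z^0$ equal to the count vector at $k^*$, $y^0=\alpha_{k^*}$ and $H=bT$. It allows at most $N(1+N\log(bT)/c_2)$ such numbers. This contradicts (12) and proves the claim.

**Step 4: Conclusion.** Among the indices $1,\dots,k-1$, let $F_k$ count those with increment at least $\eta$, and let $I_k$ count those with increment zero. Step 3 gives
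$$F_k+I_k\ge\lfloor(k-1)/T\rfloor.$$
Also $\alpha_k\ge\eta F_k$.

When the increment is zero, every batch is a minimizer. The algorithm then draws $b$ independent uniform sensors. Whether this happens is determined before the round, so these draws can be read consecutively from one independent uniform sequence.

Put $\lambda_u=\lambda_1(n_c^{-1}\sum_j\mathcal Z_j)>0$. By (2) and the strong law of large numbers, there is an almost surely finite random variable $C'$ such that
$$\alpha_k\ge\lambda_1(Y_k)\ge\tfrac12\lambda_uI_k-C'\qquad\text{for all }k.$$
Hence, almost surely,
$$\liminf_{k\to\infty}\frac{\alpha_k}{k}\ge\frac{\min\{\eta,\lambda_u/2\}}{2T}>0.$$
The right side is deterministic, which proves the theorem. ∎

### G. Proof of Theorem 3

(a) Take $A=0$ and $Q^{-1}=\operatorname{diag}(1+(i-1)/m)_{i\in[m]}$, so that $J(Y)=Q^{-1}+Y$. The pool contains the $m$ coordinate sensors with noise variance one. It also contains an orthonormal basis $h_1,\dots,h_m$ with no zero entries and noise variance $1/K$. A trace bound and the uniform distribution on the $h_j$ give $\lambda^*=K/m$.

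We claim that after $k$ rounds, $J$ is diagonal with entries $1+(kb+i)/m$ for $0\le i<m$, in some order. This holds for $k=0$. Adding the coordinate sensors of the $b$ smallest entries continues the induction and gives smallest eigenvalue $L=1+(kb+b)/m$.

Any other batch of coordinate sensors leaves an entry below $L$ unchanged. A batch with $s\ge1$ sensors $h_j$ has only $b-s$ coordinate sensors, so these miss at least $s+1$ of the $b+1$ smallest entries. There is a unit vector supported on the missed entries and orthogonal to the selected $h_j$. It is not a coordinate vector, because the $h_j$ have no zero entries. Its Rayleigh quotient is therefore strictly below $L$.

The claim follows, with no ties. Thus $g_k=(1+kb/m)^{-1}$ and $R_b=K$.

(b) We use the following result [10, Theorem 1.1 and Section 3.1]. For rank-one positive semi-definite $m\times m$ matrices $\mathcal Z_j$ and an integer $b\ge m$, some multiset $B$ of size $b$ satisfies
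$$\lambda_1(Y_B)\ge\Big(1-\sqrt{(m-1)/b}\Big)^2\,b\max_p\lambda_1\Big(\sum_jp_j\mathcal Z_j\Big).$$
By (2), every greedy round after the first raises $1/g_k$ by at least this amount. Summing over rounds gives the bound on $R_b$. ∎
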